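# Multitask learning meets rank-one updates: tensor trace norm bounds via scalar inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Wimalawarne, Sugiyama and Tomioka, which bounds the expected duals of the overlapped, latent and scaled latent trace norms in multilinear multitask learning. Its original proof rests on the matrix Bernstein inequality, and through it on Lieb's concavity theorem. We give a short proof, with explicit constants, that imports no concentration inequality and needs only basic linear algebra and Jensen's inequality. Each sample contributes a matrix of rank one, and for such a matrix the noncommutative part of the argument reduces to an inequality between scalar moments. We also show that an independence assumption used implicitly in the original proof is necessary, and we give the bound that holds when samples are drawn in blocks.

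## 1 Introduction

In multilinear multitask learning [8], a task is labelled by two indices, such as a customer and an aspect of a restaurant. The weight vectors of the tasks form a $d\times P\times Q$ tensor, and a tensor trace norm encourages the tasks to share information. Wimalawarne et al. [14] compared three such norms through their Rademacher complexities. The comparison rests on their Theorem 1, which bounds the expected dual norms of a random tensor.

The difficulty in that theorem is to control the operator norm of a sum of random matrices. Several methods are available (Table 1). The proof in [14] cites the matrix Bernstein inequality of Tropp [10], whose standard derivation uses Lieb's theorem; see the recent survey [12]. Ahlswede and Winter [1] and Oliveira [6, 7] use the Golden–Thompson inequality instead. The most elementary complete treatment we know is that of Tropp [11], which builds on Mackey et al. [4]. It proves a matrix Khintchine inequality and then applies it twice, because the variance produced by the first application is random.

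Table 1: Ways to bound the operator norm of the random sum.

| Method | Matrix inequality that must be proved | Remaining work |
|---|---|---|
| [10], used in [14] | Lieb's theorem; operator monotonicity of the logarithm | Induction on the summands |
| [1, 6, 7] | Golden–Thompson | Induction on the summands |
| [11] | A trace AM–GM inequality, then matrix Khintchine | Two symmetrizations and a self-bounding estimate |
| This paper | Lemma 1, from $\mathbb E\xi^k\,\mathbb E\xi^l\le\mathbb E\xi^{k+l}$ for a scalar $\xi\ge0$ | Induction on the summands |

In this paper, we exploit the fact that every unfolding of a single sample has rank at most one. The usual Hermitian dilation doubles this rank, so we use a dilation that preserves it. A binomial expansion then lets us replace each summand directly by its variance. One scalar computation gives the variances of all three modes, and one inequality gives the bounds for all three norms. The complete proof is in Appendices A–C.

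## 2 Norms for tensors and sums of rank-one matrices

Let $(n_1,n_2,n_3)=(d,P,Q)$ and $N=dPQ$. For $\mathcal W\in\mathbb R^{d\times P\times Q}$, the unfolding $\boldsymbol W_{(k)}$ is the $n_k\times N/n_k$ matrix whose columns are the mode-$k$ fibers. We write $\boldsymbol w_{pq}\in\mathbb R^d$ for the fiber of task $(p,q)$. A *sign* is a uniform random element of $\{-1,+1\}$.

### 2.1 The three norms

The norms studied in [14] (see also [9]) are

$$\|\mathcal W\|_{\rm overlap}=\sum_k\|\boldsymbol W_{(k)}\|_{\rm tr},\qquad
\|\mathcal W\|_{\rm latent}=\inf\sum_k\|\boldsymbol W^{(k)}_{(k)}\|_{\rm tr},\qquad
\|\mathcal W\|_{\rm scaled}=\inf\sum_k\frac{\|\boldsymbol W^{(k)}_{(k)}\|_{\rm tr}}{\sqrt{n_k}},$$

where the infima run over decompositions $\mathcal W=\mathcal W^{(1)}+\mathcal W^{(2)}+\mathcal W^{(3)}$. For every tensor $\mathcal D$ and every $k$, we have $\langle\mathcal D,\mathcal W\rangle\le\|\boldsymbol D_{(k)}\|_{\rm op}\|\boldsymbol W_{(k)}\|_{\rm tr}$. Applying this to $\mathcal W$, or to each $\mathcal W^{(k)}$, bounds the dual norms:

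$$\|\mathcal D\|_{{\rm overlap}^*}\le\min_k\|\boldsymbol D_{(k)}\|_{\rm op},\quad
\|\mathcal D\|_{{\rm latent}^*}\le\max_k\|\boldsymbol D_{(k)}\|_{\rm op},\quad
\|\mathcal D\|_{{\rm scaled}^*}\le\max_k\sqrt{n_k}\|\boldsymbol D_{(k)}\|_{\rm op}.\tag{1}$$

### 2.2 A replacement inequality

The first lemma replaces a signed rank-one matrix by its variance inside a trace exponential.

**Lemma 1.** *Let $\boldsymbol G$ be a fixed symmetric matrix. Let $\boldsymbol A=\lambda\boldsymbol a\boldsymbol a^\top$ be random, with $\|\boldsymbol a\|=1$ and $0\le\lambda\le2$, and let $\sigma$ be an independent sign. Then*

$$\mathbb E\operatorname{Tr}e^{\boldsymbol G+\sigma\boldsymbol A}\le\operatorname{Tr}e^{\boldsymbol G+\mathbb E[\boldsymbol A^2]}.$$

The proof is in Appendix A. Using the lemma once for each summand gives the next bound (Appendix B).

**Lemma 2.** *Let $\boldsymbol M=\sum_{j=1}^J\sigma_j\boldsymbol X_j$, where the signs $\sigma_j$ and the random $n\times n'$ matrices $\boldsymbol X_j$ are all independent. Suppose that $\operatorname{rank}\boldsymbol X_j\le1$, $\|\boldsymbol X_j\|_{\rm op}\le L$, $\mathbb E[\boldsymbol M\boldsymbol M^\top]\preceq\nu\boldsymbol I$ and $\mathbb E[\boldsymbol M^\top\boldsymbol M]\preceq\nu\boldsymbol I$. Then*

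$$\mathbb E\,e^{\theta\|\boldsymbol M\|_{\rm op}}\le(n+n')\,e^{4\theta^2\nu}\qquad(0\le\theta\le1/L).$$

Up to constants, Lemma 2 is a special case of the estimates in [6, 10]. Our contribution is its short derivation, which draws on several earlier ideas.

The use of the trace exponential is due to Ahlswede and Winter [1]. Keeping the variances in the exponent and exchanging one summand at a time is the method of Oliveira [7, Lemma 2], which is the argument closest to ours. Tropp [13] uses a related exchange with Gaussian summands.

The first half of our proof of Lemma 1 is a rank-one case of Golden–Thompson, obtained power by power. Kumar and Meka [3] prove the power-by-power inequality for arbitrary positive semidefinite matrices and deduce Golden–Thompson by shifting and summing, as we do. In rank one, their inequality can be checked on each word separately. The second half of our proof is the classical inequality of Peierls (see [2]). We prove both steps.

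## 3 Bounds for multilinear multitask learning

Number the training samples $j=1,\dots,J$. Sample $j$ has a task $(p_j,q_j)$, a normalizing count $m_j\ge m>0$ (written $m_{pq}$ in [14]), and an input $\boldsymbol x_j$. Given the task and the count, the input follows that task's input distribution. The weights $1/m_j$ add up to $|S|$, which in [14] is the number of observed tasks. The tensor that determines the Rademacher complexity is

$$\mathcal D=\sum_j\frac{\sigma_j}{m_j}\,\boldsymbol x_j\otimes\boldsymbol e_{p_j}\otimes\boldsymbol e_{q_j},\tag{2}$$

where the signs $\sigma_j$ are independent of each other and of the samples.

The statement in [14] leaves the sampling law implicit. Its proof uses two properties, the first to apply matrix Bernstein to the individual summands and the second to compute their variance. We assume these two.

* **Independence.** The samples $(p_j,q_j,m_j,\boldsymbol x_j)$ are independent.
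* **Uniformity.** All tasks have the same expected weight: $\sum_j\mathbb E\big[\mathbf 1\{(p_j,q_j)=(p,q)\}/m_j\big]=|S|/(PQ)$.

Both hold when the counts are fixed and each sample picks its task independently and uniformly, as in matrix and tensor completion. Both also hold when every task is observed, as in ordinary multitask learning.

**Theorem 1** ([14, Theorem 1]). *Suppose that the inputs of each task $(p,q)$ satisfy $\boldsymbol C_{pq}:=\mathbb E[\boldsymbol x\boldsymbol x^\top]\preceq(\kappa/d)\boldsymbol I_d$ and $\|\boldsymbol x\|\le R$ almost surely. Put $D_k=n_k+N/n_k$, $D_{\max}=\max_kD_k$ and $n_{\max}=\max_kn_k$, and suppose that $D_{\max}\ge3$ and $N\ge n_{\max}^2$. Then*

$$\frac{\mathbb E\|\mathcal D\|_{{\rm overlap}^*}}{|S|}\le4\min_k\left(\sqrt{\frac{\kappa D_k\log D_k}{m|S|\,dPQ}}+\frac{R\log D_k}{m|S|}\right),\tag{3}$$

$$\frac{\mathbb E\|\mathcal D\|_{{\rm latent}^*}}{|S|}\le6\left(\sqrt{\frac{\kappa D_{\max}\log D_{\max}}{m|S|\,dPQ}}+\frac{R\log D_{\max}}{m|S|}\right),\tag{4}$$

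$$\frac{\mathbb E\|\mathcal D\|_{{\rm scaled}^*}}{|S|}\le8\left(\sqrt{\frac{\kappa\log D_{\max}}{m|S|}}+\frac{R\sqrt{n_{\max}}\log D_{\max}}{m|S|}\right).\tag{5}$$

*If $m|S|\ge R^2n_{\max}\log(D_{\max})/\kappa$, each second term is at most the corresponding first term, so it can be omitted after doubling the constant.*

The proof is in Appendix C.

## 4 Tasks sampled in blocks

The setting of [14] has another natural reading. One draws a uniformly random set $S\subset[P]\times[Q]$ of a given size, and then a prescribed number $m_{pq}\ge m$ of independent inputs for each task in $S$. We call this *block sampling*. Samples in one block share a random task, so the independence needed by the proof in [14] fails. The bounds themselves can then fail, but Lemma 2 supplies a correction.

**Proposition 1.** *Consider block sampling, with the assumptions of Theorem 1 on the inputs and dimensions.*

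*(a) None of (3)–(5) holds in general, whatever absolute constants are used.*

*(b) All three hold if the constants are doubled and $R$ is replaced by*

$$\tilde R=\max\Big\{R,\ 2\sqrt{m\min(\kappa,R^2)}\Big\}.$$

*In particular, they hold with the original $R$ and larger absolute constants if $m=1$ or $|S|\ge n_{\max}\log D_{\max}$.*

The proof is in Appendix D. It is not needed for Theorem 1.

## 5 Discussion

General matrix concentration inequalities are designed for summands of any rank. Here every summand has rank at most one and already carries a random sign. The rank turns traces of matrix products into products of scalar moments, and the sign removes the odd terms. Together they make Lieb's theorem, the general Golden–Thompson inequality and the matrix Khintchine inequality unnecessary. Working with exponential moments throughout also removes the integration of tail bounds used in [14] for the two latent norms.

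Proposition 1 matters for task imputation. Under block sampling, a large total sample size $m|S|$ alone does not guarantee the rates in (3)–(5). Observing $n_{\max}\log D_{\max}$ distinct tasks does.

## A Proof of Lemma 1

Adding $c\boldsymbol I$ to $\boldsymbol G$ multiplies both sides by $e^c$. After an orthogonal change of basis, we may therefore assume that $\boldsymbol G=\operatorname{diag}(g_i)$ with all $g_i>0$.

Fix $\boldsymbol A$. The numbers $\mu_k=\boldsymbol a^\top\boldsymbol G^k\boldsymbol a=\sum_ia_i^2g_i^k$ are the moments of a positive random variable, so Jensen's inequality gives $\mu_k\mu_l\le\mu_{k+l}$.

Expand $(\boldsymbol G+\sigma\lambda\boldsymbol a\boldsymbol a^\top)^s$ into words in its two terms. There are $\binom sr$ words containing the second term $r$ times. For $r\ge1$, each has trace

$$(\sigma\lambda)^r\mu_{k_1}\cdots\mu_{k_r},\qquad k_1+\dots+k_r=s-r,$$

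where $k_1,\dots,k_r$ count the factors $\boldsymbol G$ between cyclically consecutive factors $\boldsymbol a\boldsymbol a^\top$. For odd $r$ this has mean zero over $\sigma$, and for even $r$ it is at most $\lambda^r\mu_{s-r}$. Hence

$$\mathbb E_\sigma\operatorname{Tr}(\boldsymbol G+\sigma\boldsymbol A)^s\le\operatorname{Tr}\boldsymbol G^s+\sum_{\substack{2\le r\le s\\ r\text{ even}}}\binom sr\lambda^r\mu_{s-r}.$$

Divide by $s!$ and sum over $s\ge0$. Since $\cosh\lambda-1\le\lambda^2$ on $[0,2]$,

$$\mathbb E_\sigma\operatorname{Tr}e^{\boldsymbol G+\sigma\boldsymbol A}\le\sum_ie^{g_i}\big(1+(\cosh\lambda-1)a_i^2\big)\le\sum_ie^{g_i}\big(1+(\boldsymbol A^2)_{ii}\big).$$

Now average over $\boldsymbol A$ and put $\boldsymbol V=\mathbb E[\boldsymbol A^2]$:

$$\mathbb E\operatorname{Tr}e^{\boldsymbol G+\sigma\boldsymbol A}\le\sum_ie^{g_i}(1+V_{ii})\le\sum_ie^{(\boldsymbol G+\boldsymbol V)_{ii}}\le\operatorname{Tr}e^{\boldsymbol G+\boldsymbol V}.$$

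The last step uses $e^{B_{ii}}\le(e^{\boldsymbol B})_{ii}$ for symmetric $\boldsymbol B$, which is Jensen's inequality in an eigenbasis of $\boldsymbol B$. $\square$

## B Proof of Lemma 2

Write $\boldsymbol X_j=\boldsymbol u_j\boldsymbol v_j^\top$ with $\|\boldsymbol u_j\|^2=\|\boldsymbol v_j\|^2=\|\boldsymbol X_j\|_{\rm op}$, and set

$$\boldsymbol A_j=\theta\begin{pmatrix}\boldsymbol u_j\\\boldsymbol v_j\end{pmatrix}\begin{pmatrix}\boldsymbol u_j\\\boldsymbol v_j\end{pmatrix}^{\!\top},\qquad\boldsymbol H=\sum_j\sigma_j\boldsymbol A_j.$$

Each $\boldsymbol A_j$ has the form required by Lemma 1, with $\lambda=2\theta\|\boldsymbol X_j\|_{\rm op}\le2$. Applying $(b+c)^2\le2b^2+2c^2$ to its quadratic form gives

$$\boldsymbol A_j^2=2\theta\|\boldsymbol X_j\|_{\rm op}\boldsymbol A_j\preceq4\theta^2\begin{pmatrix}\boldsymbol X_j\boldsymbol X_j^\top&0\\0&\boldsymbol X_j^\top\boldsymbol X_j\end{pmatrix}.$$

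The signs cancel the cross terms in $\mathbb E[\boldsymbol M\boldsymbol M^\top]$ and $\mathbb E[\boldsymbol M^\top\boldsymbol M]$, so $\sum_j\mathbb E[\boldsymbol A_j^2]\preceq4\theta^2\nu\boldsymbol I$. Replace the summands $\sigma_j\boldsymbol A_j$ by $\mathbb E[\boldsymbol A_j^2]$ one at a time, each time applying Lemma 1 conditionally on the other summands. This yields

$$\mathbb E\operatorname{Tr}e^{\boldsymbol H}\le\operatorname{Tr}e^{\sum_j\mathbb E[\boldsymbol A_j^2]}\le(n+n')e^{4\theta^2\nu}.$$

For every $c$, the upper right block of $\boldsymbol H-c\boldsymbol I$ is $\theta\boldsymbol M$. Taking $c$ halfway between the extreme eigenvalues gives $\theta\|\boldsymbol M\|_{\rm op}\le\frac12(\lambda_{\max}(\boldsymbol H)-\lambda_{\min}(\boldsymbol H))$. By convexity,

$$e^{\theta\|\boldsymbol M\|_{\rm op}}\le\tfrac12\big(\operatorname{Tr}e^{\boldsymbol H}+\operatorname{Tr}e^{-\boldsymbol H}\big).$$

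Since $\boldsymbol H$ and $-\boldsymbol H$ have the same law, the lemma follows. $\square$

## C Proof of Theorem 1

Put $\tau=\kappa|S|/(mN)$. For every fixed tensor $\mathcal W$, the covariance assumption and uniformity give

$$\mathbb E\langle\mathcal D,\mathcal W\rangle^2=\sum_j\mathbb E\frac{\langle\boldsymbol x_j,\boldsymbol w_{p_jq_j}\rangle^2}{m_j^2}\le\frac{\kappa}{dm}\sum_j\mathbb E\frac{\|\boldsymbol w_{p_jq_j}\|^2}{m_j}=\tau\|\mathcal W\|_F^2.$$

Thus every row and every column of every unfolding has second moment matrix at most $\tau\boldsymbol I$. Summing over columns, or over rows, bounds both $\mathbb E[\boldsymbol D_{(k)}\boldsymbol D_{(k)}^\top]$ and $\mathbb E[\boldsymbol D_{(k)}^\top\boldsymbol D_{(k)}]$ by $\tau D_k\boldsymbol I$. Each summand in (2) unfolds to a matrix of rank at most one and norm at most $R/m$. Lemma 2 therefore gives

$$\mathbb E\,e^{\theta\|\boldsymbol D_{(k)}\|_{\rm op}}\le D_k\,e^{4\theta^2\tau D_k}\qquad(0\le\theta\le m/R).\tag{6}$$

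Take a nonempty set $K\subset\{1,2,3\}$ and weights $\alpha_k>0$. Write

$$\alpha=\max_{k\in K}\alpha_k,\qquad\nu=\tau\max_{k\in K}\alpha_k^2D_k,\qquad h=\log\sum_{k\in K}D_k.$$

For $0<\theta\le m/(\alpha R)$, Jensen's inequality and (6) give

$$\mathbb E\max_{k\in K}\alpha_k\|\boldsymbol D_{(k)}\|_{\rm op}\le\frac1\theta\log\sum_{k\in K}\mathbb E\,e^{\theta\alpha_k\|\boldsymbol D_{(k)}\|_{\rm op}}\le\frac h\theta+4\theta\nu.$$

Choosing $1/\theta=2\sqrt{\nu/h}+\alpha R/m$, we obtain

$$\mathbb E\max_{k\in K}\alpha_k\|\boldsymbol D_{(k)}\|_{\rm op}\le4\sqrt{\nu h}+\frac{\alpha Rh}{m}.\tag{7}$$

The three bounds now follow from (1) and (7) after division by $|S|$.

**Inequality (3).** Take $K=\{k\}$ and $\alpha_k=1$, and minimize over $k$.

**Inequality (4).** Take $K=\{1,2,3\}$ and $\alpha_k=1$. Then $\nu=\tau D_{\max}$ and $h\le\log(3D_{\max})\le2\log D_{\max}$.

**Inequality (5).** Take $K=\{1,2,3\}$ and $\alpha_k=\sqrt{n_k}$. Again $h\le2\log D_{\max}$, and $n_kD_k=n_k^2+N\le2N$ gives $\nu\le2\kappa|S|/m$.

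Finally, since $N/D_k\le n_k$, the squared ratio of the second term to the first in each of (3)–(5) is at most $R^2n_{\max}\log(D_{\max})/(\kappa m|S|)$. This proves the last assertion. $\square$

## D Proof of Proposition 1

**Part (a).** Take $d=P=Q=n$, $|S|=1$ and $m_{pq}=m=n^2$. Let the inputs be uniform on the standard basis, so that $\kappa=R=1$. Then $\mathcal D=\boldsymbol z\otimes\boldsymbol e_p\otimes\boldsymbol e_q$, where $\boldsymbol z=m^{-1}\sum_{i=1}^m\sigma_i\boldsymbol x_i$.

Expanding gives $\mathbb E\|\boldsymbol z\|^2=1/m$ and $\mathbb E\|\boldsymbol z\|^4\le3/m^2$. By Hölder's inequality,

$$\mathbb E\|\boldsymbol z\|\ge\frac{(\mathbb E\|\boldsymbol z\|^2)^{3/2}}{(\mathbb E\|\boldsymbol z\|^4)^{1/2}}\ge\frac1{\sqrt3\,n}.$$

Every unfolding of $\mathcal D$ has trace norm $\|\boldsymbol z\|$. Testing against $\mathcal W=\mathcal D$ shows that the three dual norms are at least $\|\boldsymbol z\|/3$, $\|\boldsymbol z\|$ and $\sqrt n\|\boldsymbol z\|$. The left sides of (3)–(5) are therefore at least constant multiples of $n^{-1}$, $n^{-1}$ and $n^{-1/2}$. The right sides are $O(n^{-3/2}\log n)$, $O(n^{-3/2}\log n)$ and $O(n^{-1}\log n)$. All three bounds fail as $n\to\infty$.

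**Part (b).** We condition on $S$, so that the tasks are fixed as in [5] and the summands are independent. The matrices $\mathbb E[\boldsymbol D_{(k)}\boldsymbol D_{(k)}^\top\mid S]$ and $\mathbb E[\boldsymbol D_{(k)}^\top\boldsymbol D_{(k)}\mid S]$ are block diagonal, with at most $D_k$ blocks in total. Each block is either the matrix $\sum_{(p,q)\in S\cap\Gamma}\boldsymbol C_{pq}/m_{pq}$ or its trace, with $\Gamma$ as follows.

| Mode | $\Gamma$ for matrix blocks | $\Gamma$ for trace blocks |
|---|---|---|
| 1 | $[P]\times[Q]$ | $\{(p,q)\}$ |
| 2 | $[P]\times\{q\}$ | $\{p\}\times[Q]$ |
| 3 | $\{p\}\times[Q]$ | $[P]\times\{q\}$ |

We have $\|\boldsymbol C_{pq}\|_{\rm op}\le\kappa/d$ and $\|\boldsymbol C_{pq}\|_{\rm op}\le\operatorname{Tr}\boldsymbol C_{pq}\le\min(\kappa,R^2)$. So each block has norm at most a sum $Y=\sum_{(p,q)\in S}c_{pq}$ whose coefficients are deterministic and satisfy

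$$0\le c_{pq}\le\frac{\min(\kappa,R^2)}m,\qquad\sum_{p,q}c_{pq}\le\frac{\kappa D_k}{dm}.$$

Let $0\le\theta\le m/\tilde R$, so that $4\theta^2c_{pq}\le1$. For every set $U$ of tasks, $\Pr(U\subset S)\le(|S|/PQ)^{|U|}$. Using $e^t\le1+2t$ on $[0,1]$ and expanding the product, we get

$$\mathbb E\,e^{4\theta^2Y}\le\mathbb E\prod_{(p,q)\in S}(1+8\theta^2c_{pq})\le\prod_{p,q}\Big(1+8\theta^2c_{pq}\frac{|S|}{PQ}\Big)\le e^{8\theta^2\tau D_k}.$$

Apply Lemma 2 given $S$, with $\nu$ the largest of the sums $Y$, and bound the largest exponential by the sum over blocks. This gives

$$\mathbb E\,e^{\theta\|\boldsymbol D_{(k)}\|_{\rm op}}\le D_k^2\,e^{8\theta^2\tau D_k}\qquad(0\le\theta\le m/\tilde R).$$

The right side is the square of that in (6). The rest of Appendix C therefore applies with $\tilde R$ in place of $R$ and all bounds doubled.

If $m=1$, then $\tilde R\le2R$. In general, $\tilde R\le R+2\sqrt{m\kappa}$. When $|S|\ge n_{\max}\log D_{\max}$, the last calculation of Appendix C, with $\sqrt{m\kappa}$ in place of $R$, shows that the extra contribution is at most twice the first term of each bound. $\square$
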